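# COHERENT ORIENTATION, SECOND ORDER CONDITIONS AND STRONG REGULARITY AT ARBITRARY KKT POINTS OF $C^2$-CONE REDUCIBLE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear semidefinite programming, Chan and Sun characterized the strong regularity of a Karush-Kuhn-Tucker (KKT) point by constraint nondegeneracy and by the nonsingularity of generalized Jacobians. We extend their theorem to every KKT point, optimal or not, of a $C^2$ problem whose closed convex constraint set is $C^2$-cone reducible at the reference point. Strong regularity is equivalent to each of three conditions: a common nonzero determinant sign on the B-subdifferential of the KKT residual; constraint nondegeneracy together with a second order condition on an extended critical cone; and the nonsingularity of Clarke's generalized Jacobian for small projection steps. If the set is also reducible at nearby points, the extended critical cone is given by a limit-free recursion of finite depth. For a prescribed step, Clarke's condition is necessary in all problems exactly when this cone is a subspace, and then two operators decide strong regularity. By an index theorem of Ma and Sun, the determinant criterion extends to nonsymmetric variational conditions over the same sets.

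**Key words.** Conic programming, cone reducibility, constraint nondegeneracy, strong regularity, coherent orientation, generalized Jacobian

**AMS subject classifications.** 90C31, 90C22, 90C33, 49J52, 49J53

## 1. Introduction

Consider the optimization problem

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\in K, \tag{1.1}$$

where $\mathcal X$ and $\mathcal Y$ are Euclidean spaces, $f:\mathcal X\to\mathbb R$ and $g:\mathcal X\to\mathcal Y$ are of class $C^2$, and $K\subseteq\mathcal Y$ is closed and convex. With $L(x,\lambda):=f(x)+\langle\lambda,g(x)\rangle$ and the normal cone mapping $\mathcal N_K$, its Karush-Kuhn-Tucker (KKT) conditions read

$$\nabla_xL(x,\lambda)=0,\qquad \lambda\in\mathcal N_K(g(x)). \tag{1.2}$$

Let $\Pi_K$ be the metric projector onto $K$. For any step $\sigma>0$, the KKT points are the zeros of

$$F_\sigma(x,\lambda):=\begin{bmatrix}\nabla_xL(x,\lambda)\\ \Pi_K(g(x)+\sigma\lambda)-g(x)\end{bmatrix}. \tag{1.3}$$

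Our starting point is the theorem of Chan and Sun [3, Theorem 3.11] on linear semidefinite programming (SDP). It states that Robinson's strong regularity [20] is equivalent to primal and dual constraint nondegeneracy. It is also equivalent to the nonsingularity of Clarke's generalized Jacobian $\partial F_1$, of the B-subdifferential $\partial_BF_1$, and of just two elements of $\partial_BF_1$. Kong, Tunçel, and Xiu [13] obtained a counterpart for linear symmetric cone programming.

For local minimizers of nonlinear problems, explicit second order characterizations are due to Sun [23] for SDP and to Bonnans and Ramírez [1] for second order cones. These constraint sets are $C^2$-cone reducible [2]. For that whole class, Mordukhovich, Nghia, and Rockafellar [17] gave a characterization at local minimizers in terms of limiting coderivatives. Chen et al. [4] pointed out that an analogue of the classical second order characterization was missing for general (1.1).

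Without optimality, determinant criteria go back to Kojima [12] and Robinson [20, 21] for polyhedral sets. Related semidefinite results appear in [9, 16]. The criteria of Pang, Sun, and Sun [18] and Gowda [8] for semismooth equations require a topological index condition in addition to a common determinant sign. Recently, Ma and Sun [15] proved that strong regularity is equivalent to the Aubin property at arbitrary solutions when the set is reducible everywhere. This leaves the following question:

*Which conditions on the derivatives of the data, and on the generalized Jacobians of $F_\sigma$, characterize strong regularity at an arbitrary KKT point over an arbitrary $C^2$-cone reducible set?*

Our first objective is to answer this question when $K$ is reducible at the single point $g(\bar x)$. Theorem 3.8 shows that a KKT point is strongly regular if and only if $\partial_BF_\sigma$ is *coherently oriented* there, that is, its determinants are all positive or all negative. No index condition is needed. An equivalent requirement is constraint nondegeneracy together with the positivity of a Schur complement on a cone that we call the extended critical cone. The theorem also describes the role of Clarke's Jacobian and gives a two-operator test when this cone is a subspace. For linear SDP it reduces to the theorem of Chan and Sun.

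Our second objective is to compute the extended critical cone. If $K$ is reducible at all of its points near $g(\bar x)$, we express this cone through the first and second derivatives of successive reductions, without taking limits. For SDP it is the affine hull of the critical cone. For $p$-order cones it can be larger, and in general it need not be convex.

Section 2 develops the required properties of generalized Jacobians under cone reductions. Section 3 proves the equivalent conditions. Section 4 computes the extended critical cone, and Section 5 concludes the paper.

## 2. Generalized Jacobians and Cone Reductions

For a locally Lipschitz mapping $G$, the set $\partial_BG(z)$ consists of all limits of $G'(z_k)$ along points of differentiability $z_k\to z$, and $\partial G(z)$ is its convex hull. If $D$ is closed and convex, every $V\in\partial\Pi_D(z)$ is self-adjoint with $0\preceq V\preceq I$. We write $C^\circ$ for the polar of a cone $C$, $\mathcal T_D(y)$ for the tangent cone, and $\operatorname{lin}$ for the lineality space.

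**DEFINITION 2.1** ([2, Definition 3.135]). *A closed convex set $D\subseteq\mathcal Y$ is $C^2$-cone reducible, or briefly reducible, at $y\in D$ if there are a pointed closed convex cone $C$ in a Euclidean space $\mathcal Z$ and a $C^2$ mapping $\Xi$ from a neighborhood of $y$ to $\mathcal Z$ such that $\Xi(y)=0$, $J:=\Xi'(y)$ is onto, and $D$ coincides with $\Xi^{-1}(C)$ near $y$.*

In this situation $\operatorname{lin}\mathcal T_D(y)=\ker J$, and $\mathcal N_D(y')=\Xi'(y')^*\mathcal N_C(\Xi(y'))$ for $y'\in D$ near $y$. Each $\lambda\in\mathcal N_D(y)$ therefore determines a unique $\mu\in C^\circ$ and a self-adjoint operator $\Upsilon$ by

$$\lambda=J^*\mu,\qquad \langle w,\Upsilon w\rangle=\langle\mu,\Xi''(y)(w,w)\rangle. \tag{2.1}$$

Now let $D$ be any closed convex set. A *secant sequence* at $(y,\lambda)\in\operatorname{gph}\mathcal N_D$ consists of positive numbers $t_k\to0$ and two sequences $(y_k,\lambda_k)$, $(y_k',\lambda_k')$ in $\operatorname{gph}\mathcal N_D$ that converge to $(y,\lambda)$. We write $\Delta y_k:=y_k'-y_k$, and similarly for other variables. The limits of $(\Delta y_k,\Delta\lambda_k)/t_k$ form the paratingent cone $\mathcal P_D(y,\lambda)$.

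**DEFINITION 2.2.** *Let $\kappa_D(y,\lambda;w)$ be the infimum of*

$$\liminf_{k\to\infty}\ t_k^{-2}\langle\Delta\lambda_k,\Delta y_k\rangle \tag{2.2}$$

*over all secant sequences at $(y,\lambda)$ with $\Delta y_k/t_k\to w$, where $\inf\emptyset=\infty$. The extended critical cone is*

$$\mathcal E_D(y,\lambda):=\{w:\kappa_D(y,\lambda;w)<\infty\}.$$

*For a cone $C$ and $\mu\in C^\circ$ we write $\mathcal E(C,\mu):=\mathcal E_C(0,\mu)$.*

The function $\kappa_D$ serves a purpose similar to that of Rockafellar's quadratic bundle [22]. It is nonnegative by monotonicity, and a diagonal argument shows that a finite infimum is attained. For an operator $V$, put

$$\mathcal G_\sigma(V):=\{(Vh,\ \sigma^{-1}(h-Vh)):h\ \text{arbitrary}\}.$$

Suppose that $V\in\partial_B\Pi_D(y+\sigma\lambda)$. Taking short secants at nearby points of differentiability gives $\mathcal G_\sigma(V)\subseteq\mathcal P_D(y,\lambda)$. Hence

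$$(w,\eta)\in\mathcal G_\sigma(V)\ \Longrightarrow\ w\in\mathcal E_D(y,\lambda)\ \text{ and }\ \langle w,\eta\rangle\ge0. \tag{2.3}$$

The next lemma transfers these objects from $D$ to $C$. Parts (a) and (b) are standard changes of coordinates; compare [7].

**LEMMA 2.3.** *Let $D$ be reducible at $y$, let $\lambda\in\mathcal N_D(y)$, and let $\sigma>0$. For $\mathcal R\subseteq\mathcal Z\times\mathcal Z$ put $\Gamma(\mathcal R):=\{(w,\Upsilon w+J^*\zeta):(Jw,\zeta)\in\mathcal R\}$. Then*

(a) $\mathcal P_D(y,\lambda)=\Gamma(\mathcal P_C(0,\mu))$;

(b) $\{\mathcal G_\sigma(V):V\in\partial_B\Pi_D(y+\sigma\lambda)\}=\{\Gamma(\mathcal G_1(U)):U\in\partial_B\Pi_C(\mu)\}$;

(c) $\kappa_D(y,\lambda;w)=\langle w,\Upsilon w\rangle+\kappa_C(0,\mu;Jw)$ *for all* $w$.

*Proof.* Let $P$ be the orthogonal projector onto $\ker J$. The mapping $\Theta(y'):=(\Xi(y'),P(y'-y))$ is a local $C^2$ diffeomorphism that takes $D$ onto $C\times\ker J$. Consequently

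$$(u,e,\mu',\nu)\mapsto\big(y',\ \Xi'(y')^*\mu'+\nu\big),\qquad y':=\Theta^{-1}(u,e),\quad e,\nu\in\ker J,$$

is a $C^1$ diffeomorphism near $(0,0,\mu,0)$. It takes the set $\{(u,e,\mu',0):\mu'\in\mathcal N_C(u)\}$ locally onto $\operatorname{gph}\mathcal N_D$. Its derivative at the base point sends $(Jw,Pw,\zeta,0)$ to $(w,\Upsilon w+J^*\zeta)$. This proves (a).

The Bouligand tangent cone to the graph of a Lipschitz mapping projects onto the domain and contains no nonzero vertical vector. Thus it is a subspace exactly at the points of differentiability. The linear isomorphism $(y',\lambda')\mapsto(y'+\sigma\lambda',y')$ takes $\operatorname{gph}\mathcal N_D$ onto $\operatorname{gph}\Pi_D$. The left side of (b) is therefore the set of limits of tangent subspaces of $\operatorname{gph}\mathcal N_D$ at points tending to $(y,\lambda)$. The same description applies to $C$ at $(0,\mu)$. Since a $C^1$ diffeomorphism transforms such limits by its derivative, (b) follows.

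For (c), take a secant sequence with $\Delta y_k/t_k\to w$. Write $u_k=\Xi(y_k)$ and $\lambda_k=\Xi'(y_k)^*\mu_k$, and likewise for the primed points. This gives a secant sequence at $(0,\mu)$ with $\Delta u_k/t_k\to Jw$. Taylor's formula yields

$$\begin{aligned}\Xi'(y_k)\Delta y_k&=\Delta u_k-\tfrac12\Xi''(y)(\Delta y_k,\Delta y_k)+o(t_k^2),\\ \Xi'(y_k')\Delta y_k&=\Delta u_k+\tfrac12\Xi''(y)(\Delta y_k,\Delta y_k)+o(t_k^2).\end{aligned}$$

Hence

$$\langle\Delta\lambda_k,\Delta y_k\rangle=\langle\Delta\mu_k,\Delta u_k\rangle+t_k^2\langle w,\Upsilon w\rangle+o(t_k^2).$$

Every secant sequence at $(0,\mu)$ with $\Delta u_k/t_k\to Jw$ arises in this way, from $y_k=\Theta^{-1}(u_k,0)$ and $y_k'=\Theta^{-1}(u_k',t_kPw)$. This proves (c). □

At the apex of a cone, $\kappa$ takes only the values $0$ and $\infty$.

**LEMMA 2.4.** *Let $C\subseteq\mathcal Z$ be a closed convex cone and $\mu\in C^\circ$. Let $\mathcal O$ be a null set outside which $\Pi_C$ is differentiable. For $u\in\mathcal Z$ the following are equivalent:*

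(a) $u\in\mathcal E(C,\mu)$;

(b) $\kappa_C(0,\mu;u)=0$;

(c) $Uu=u$ *for some* $U=\lim_k\Pi_C'(z_k)$ *with* $z_k\to\mu$ *and* $z_k\notin\mathcal O$.

*Proof.* Assume (a), and take a secant sequence with $\Delta u_k/t_k\to u$ for which the quotients in (2.2) are bounded. Multiply $u_k$, $u_k'$, and $t_k$ by numbers $s_k$ that tend to infinity so slowly that the products still tend to zero. Since $C$ is a cone, the result is again a secant sequence. Its quotients are the old ones divided by $s_k$, so (b) holds.

Assume (b), with $u\ne0$ since (c) is trivial otherwise. Take a secant sequence whose quotients tend to zero, and put

$$p_k:=u_k+\mu_k,\qquad p_k':=u_k'+\mu_k',\qquad h_k:=\frac{\Delta p_k}{t_k},\qquad a_k:=\frac{\Pi_C(p_k')-\Pi_C(p_k)}{t_k}.$$

Then $a_k\to u$ and $\langle a_k,h_k-a_k\rangle\to0$. By Fubini's theorem we can translate $p_k$ and $p_k'$ by a common vector, small enough to preserve these limits, so that almost every point of the segment between them lies outside $\mathcal O$. With $U_k(s):=\Pi_C'(p_k+s\Delta p_k)$, we have $a_k=\int_0^1U_k(s)h_k\,ds$, and therefore

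$$\langle a_k,h_k-a_k\rangle=\int_0^1\Big(\langle U_k(s)h_k,\,h_k-U_k(s)h_k\rangle+\|U_k(s)h_k-a_k\|^2\Big)\,ds.$$

Both terms of the integrand are nonnegative. Choose a point $z_k\notin\mathcal O$ of the segment at which the integrand is at most the integral. Put $U_k:=\Pi_C'(z_k)$ and $b_k:=U_kh_k$. Then $b_k\to u$ and

$$0\le\langle b_k,(I-U_k)b_k\rangle\le\langle U_kh_k,(I-U_k)h_k\rangle\to0.$$

Every cluster point $U$ of $\{U_k\}$ thus satisfies $Uu=u$, which is (c). Finally, (c) implies (a) by (2.3). □

It follows that

$$\mathcal E(C,\mu)=\bigcup_{U\in\partial_B\Pi_C(\mu)}\ker(I-U). \tag{2.4}$$

In particular, this cone is closed and symmetric about the origin. In the setting of Lemma 2.3 we also obtain

$$\mathcal E_D(y,\lambda)=J^{-1}\mathcal E(C,\mu),\qquad \kappa_D(y,\lambda;w)=\langle w,\Upsilon w\rangle\ge0\quad\forall\,w\in\mathcal E_D(y,\lambda). \tag{2.5}$$

We close this section with the main tool of the paper, which turns determinant signs into positivity. Its proof is guided by the principle that a mountain pass has degree $-1$ [11]. A related constancy theorem for the Morse index of $C^{1,1}$ functions is proved in [10]. Neither result is used below.

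**PROPOSITION 2.5.** *Let $C\subseteq\mathcal Z$ be a pointed closed convex cone, let $\mu\in C^\circ$, and let $M$ be self-adjoint. If*

$$\det(MU+I-U)>0\quad\forall\,U\in\partial_B\Pi_C(\mu), \tag{2.6}$$

*then $\langle u,Mu\rangle>0$ for all $0\ne u\in\mathcal E(C,\mu)$.*

*Proof.* We may assume that $\mathcal Z\neq\{0\}$. Define

$$\Phi(z):=M\Pi_C(z)+z-\Pi_C(z),\qquad \varphi_v(u):=\tfrac12\langle u,Mu\rangle-\langle v,u\rangle. \tag{2.7}$$

Note that $\Phi(\mu)=\mu$. If $u$ is stationary for $\varphi_v$ on $C$, then $z:=u+v-Mu$ satisfies $\Pi_C(z)=u$ and $\Phi(z)=v$.

By compactness, (2.6) also holds for $M-\delta I$ when $\delta>0$ is small. Moreover, there is a closed ball $\mathcal B$ centered at $\mu$ in which $\det\Phi'(z)>0$ wherever $\Pi_C$ is differentiable. Let $\mathcal O_0$ be the null set on which $\Pi_C$ is not differentiable. Since $\Phi$ is Lipschitz, $\Phi(\mathcal O_0)$ lies in a Borel null set $\mathcal O_1$. We call $v$ *generic* if $v\notin\mathcal O_1$.

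*Step 1: a second order expansion.* Let $z\notin\mathcal O_0$, and put $u:=\Pi_C(z)$, $U:=\Pi_C'(z)$, and $v:=\Phi(z)$. The function $\theta(z):=\frac12\|z-\Pi_C(z)\|^2$ has gradient $z-\Pi_C(z)$. With $u_h:=\Pi_C(z+h)$, Taylor's formula and a direct expansion of the square give, respectively,

$$\begin{aligned}\theta(z+h)-\theta(z)&=\langle z-u,h\rangle+\tfrac12\langle h,(I-U)h\rangle+o(\|h\|^2)\\&=\langle z-u,\,h-(u_h-u)\rangle+\tfrac12\|(I-U)h\|^2+o(\|h\|^2).\end{aligned}$$

Comparing the two lines and using $\nabla\varphi_v(u)=u-z$, we get

$$\varphi_v(u_h)-\varphi_v(u)=\tfrac12\langle h,G_Uh\rangle+o(\|h\|^2),\qquad G_U:=UMU+U-U^2. \tag{2.8}$$

Write $G_U=U^{1/2}\widehat GU^{1/2}$, where $\widehat G:=I+U^{1/2}(M-I)U^{1/2}$. Since $\widehat G$ is the identity on $\ker U$, the operators $G_U$ and $\widehat G$ have the same number of negative eigenvalues. Also $\det\widehat G=\det\Phi'(z)$. For $z\in\mathcal B$ this number is therefore even.

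*Step 2: positivity on $C\cap\mu^\perp$.* Suppose that a unit vector $r\in C\cap\mu^\perp$ satisfies $\langle r,Mr\rangle<0$. Since $C$ is pointed, there is $e$ with $\langle e,u\rangle\le-2\|u\|$ on $C$. For $\varepsilon>0$ choose a generic $v$ with $\|v-\mu-\varepsilon e\|\le\varepsilon$. Then

$$-\langle v,u\rangle\ge\varepsilon\|u\|\quad\forall\,u\in C,\qquad -\langle v,r\rangle\le\varepsilon(\|e\|+1).$$

Let $b$ minimize $\langle b,Mb\rangle$ over the compact set $\{b\in C:\langle v,b\rangle=-1\}$, and let $m$ be the minimum. We have $\|b\|\le1/\varepsilon$. Testing with a multiple of $r$ gives $m\le-c/\varepsilon^2$, where $c>0$ does not depend on $\varepsilon$. Hence $u:=-b/m\in C$ satisfies

$$\|u\|\le\varepsilon/c,\qquad \langle v,u\rangle=\langle u,Mu\rangle=1/m<0.$$

By homogeneity, $\langle u',Mu'\rangle\ge m\langle v,u'\rangle^2$ for all $u'\in C$. Completing the square gives

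$$\varphi_v(u')-\varphi_v(u)\ge\frac m2\langle v,u'-u\rangle^2\quad\forall\,u'\in C. \tag{2.9}$$

In particular, $u$ is stationary for $\varphi_v$ on $C$. The point $z:=u+v-Mu$ lies in $\mathcal B$ for small $\varepsilon$, and $U:=\Pi_C'(z)$ exists because $v$ is generic.

By (2.8) and (2.9), $\langle h,G_Uh\rangle\ge m\langle v,Uh\rangle^2$ for all $h$. So $G_U$ has at most one negative eigenvalue. On the other hand, $\Pi_C(z+tu)=(1+t)u$ for $t\ge0$. Thus $Uu=u$ and $\langle u,G_Uu\rangle=1/m<0$. Hence $G_U$ has exactly one negative eigenvalue, contrary to Step 1.

We conclude that $\langle r,Mr\rangle\ge0$ on $C\cap\mu^\perp$. Applying this to $M-\delta I$ makes the inequality strict for $r\ne0$.

*Step 3: counting preimages.* By Step 2, $-\langle\mu,r\rangle$ is bounded away from zero on the compact set of unit vectors $r\in C$ with $\langle r,Mr\rangle\le0$. So there is $\rho>0$ such that

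$$\langle u,Mu\rangle-\langle\mu,u\rangle>0\ \text{ and }\ \varphi_\mu(u)>0\qquad\forall\,u\in C,\ 0<\|u\|\le\rho. \tag{2.10}$$

Shrink $\mathcal B$ to have radius at most $\rho$. For $t\in[0,1]$, define $\Phi_t$ by (2.7) with $M_t:=(1-t)M+tI$ in place of $M$. If $z\in\mathcal B$ and $\Phi_t(z)=\mu$, then taking the inner product with $u:=\Pi_C(z)$ gives $\langle u,M_tu\rangle=\langle\mu,u\rangle$. By (2.10) and $\langle\mu,u\rangle\le0$, we get $u=0$ and so $z=\mu$. Since $\Phi_1$ is the identity, $\deg(\Phi,\operatorname{int}\mathcal B,v)=1$ for all $v$ near $\mu$.

If such a $v$ is generic, each of its preimages in $\mathcal B$ has a positive Jacobian determinant, and hence is isolated with local degree $1$. There is therefore exactly one preimage in $\mathcal B$.

To identify it, let $u_v$ minimize $\varphi_v$ over $\{u\in C:\|u\|\le\rho\}$. By (2.10), $u_v\to0$ as $v\to\mu$. For $v$ near $\mu$, the point $u_v$ is thus a local minimizer on $C$, and $u_v+v-Mu_v$ is a preimage in $\mathcal B$.

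Consequently, if $z$ is near $\mu$ and $v=\Phi(z)$ is generic, then $\Pi_C(z)=u_v$, and (2.8) gives $G_{\Pi_C'(z)}\succeq0$. The set $\mathcal O:=\mathcal O_0\cup(\mathcal B\cap\Phi^{-1}(\mathcal O_1))$ is null by the area formula [6], because $\det\Phi'>0$ almost everywhere in $\mathcal B$. For $u\in\mathcal E(C,\mu)$, Lemma 2.4 now provides $U$ with $Uu=u$ and $G_U\succeq0$. Therefore $\langle u,Mu\rangle\ge0$. Applying this conclusion to $M-\delta I$ completes the proof. □

## 3. Equivalent Conditions

Let $(\bar x,\bar\lambda)$ be a KKT point of (1.1), and write

$$\bar y:=g(\bar x),\qquad A:=g'(\bar x),\qquad H:=\nabla^2_{xx}L(\bar x,\bar\lambda).$$

The mapping $(x,\lambda)\mapsto g(x)+\sigma\lambda$ has a surjective derivative. By the chain rule for such mappings [3, Lemma 2.1], the elements of $\partial_BF_\sigma(\bar x,\bar\lambda)$ are the operators

$$W_V(d,\eta):=\begin{bmatrix}Hd+A^*\eta\\ V(Ad+\sigma\eta)-Ad\end{bmatrix} \tag{3.1}$$

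with $V\in\partial_B\Pi_K(\bar y+\sigma\bar\lambda)$. The same holds with $\partial$ in place of $\partial_B$.

We use the following standard equivalent form of Robinson's definition; see [20] and [2, Theorem 5.13].

**DEFINITION 3.1.** *The KKT point $(\bar x,\bar\lambda)$ is strongly regular if it has a neighborhood in which, for all small $(a,b)$, the system*

$$\nabla_xL(x,\lambda)=a,\qquad\lambda\in\mathcal N_K(g(x)+b) \tag{3.2}$$

*has a unique solution, and this solution is Lipschitz continuous in $(a,b)$.*

By a local Lipschitz homeomorphism we mean a bi-Lipschitz mapping between open neighborhoods. The next lemma is a form of Kummer's inverse function criterion [14].

**LEMMA 3.2.** *For every $\sigma>0$, the following are equivalent: $(\bar x,\bar\lambda)$ is strongly regular; $F_\sigma$ is a local Lipschitz homeomorphism near $(\bar x,\bar\lambda)$; and*

$$Hd+A^*\eta=0,\quad (Ad,\eta)\in\mathcal P_K(\bar y,\bar\lambda)\quad\Longrightarrow\quad(d,\eta)=0. \tag{3.3}$$

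*Proof.* Define

$$G(x,z):=\big(\nabla_xL(x,z-\Pi_K(z)),\ \Pi_K(z)-g(x)\big).$$

The solutions of $G(x,z)=(a,b)$ correspond to those of (3.2) through $\lambda=z-\Pi_K(z)$ and $z=g(x)+b+\lambda$. So strong regularity means that $G$ is a local Lipschitz homeomorphism near $(\bar x,\bar y+\bar\lambda)$.

By invariance of domain, a Lipschitz mapping between spaces of equal dimension fails to be a local Lipschitz homeomorphism exactly in the following situation. There are points $p_k,p_k'$ tending to the base point and positive $t_k\to0$ such that $\Delta p_k/t_k$ has a nonzero limit, while the images of $p_k$ and $p_k'$ differ by $o(t_k)$.

For $F_\sigma$, denote this limit by $(d,\eta)$. The pairs $(\Pi_K(z),(z-\Pi_K(z))/\sigma)$ with $z=g(x)+\sigma\lambda$ form a secant sequence showing that $(d,\eta)$ violates (3.3). For $G$, write the limit as $(d,Ad+\eta)$ and use the pairs $(\Pi_K(z),z-\Pi_K(z))$.

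Conversely, let $(d,\eta)$ violate (3.3), with a secant sequence $(y_k,\lambda_k)$, $(y_k',\lambda_k')$, $t_k$. Put $x_k:=\bar x$ and $x_k':=\bar x+t_kd$. The required points for $G$ are $(x_k,y_k+\lambda_k)$ and their primed versions. For $F_\sigma$ they are $(x_k,\lambda_k+(y_k-g(x_k))/\sigma)$ and their primed versions. □

From now on, unless stated otherwise, $K$ is reducible at $\bar y$. Let $C$, $J$, $\mu$, $\Upsilon$, and $\Gamma$ be associated with $(\bar y,\bar\lambda)$ as in Section 2, and put

$$\mathcal E:=\mathcal E_K(\bar y,\bar\lambda),\qquad B:=JA,\qquad Q:=H+A^*\Upsilon A,\qquad T^0:=\ker B.$$

**DEFINITION 3.3.** *Constraint nondegeneracy holds at $\bar x$ if*

$$A\mathcal X+\operatorname{lin}\mathcal T_K(\bar y)=\mathcal Y, \tag{3.4}$$

*or equivalently if $B$ is onto. The reduced second order condition holds at $(\bar x,\bar\lambda)$ if*

$$\langle d,Qd\rangle>0\quad\text{for all }d\ne0\text{ with }Ad\in\mathcal E\text{ and }Qd\perp T^0. \tag{3.5}$$

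By (2.5) and polarization, (3.5) does not depend on the chosen reduction. It allows $Q$ to have negative directions in $T^0$, so it can hold at saddle points.

Call two self-adjoint operators $0\preceq V\preceq I$ on $\mathcal Y$ and $0\preceq U\preceq I$ on $\mathcal Z$ *associated* if $\mathcal G_\sigma(V)=\Gamma(\mathcal G_1(U))$. Since $C$ is pointed, $C^\circ$ has interior points. The projector $\Pi_C$ vanishes on $C^\circ$, so $0\in\partial_B\Pi_C(\mu)$. Let $V^0\in\partial_B\Pi_K(\bar y+\sigma\bar\lambda)$ be associated with $U=0$, and put $W^0:=W_{V^0}$.

If $\mathcal E$ is a subspace, define also

$$V^{\mathcal I}h:=\operatorname*{argmin}_{w\in\mathcal E}\big\{\|w-h\|^2+\sigma\langle w,\Upsilon w\rangle\big\},\qquad W^{\mathcal I}:=W_{V^{\mathcal I}}. \tag{3.6}$$

By (2.5), $V^{\mathcal I}$ is well defined and associated with the orthogonal projector onto $\mathcal E(C,\mu)$. Replacing $\mathcal E$ by $\ker J$ in (3.6) gives $V^0$.

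The following Schur complement computation parallels the classical one for nonlinear programming [12, 20].

**LEMMA 3.4.** *The operator $W^0$ is nonsingular if and only if $B$ is onto and the bilinear form of $Q$ is nondegenerate on $T^0$. In that case $B$ maps $\mathcal D:=\{d:Qd\perp T^0\}$ bijectively onto $\mathcal Z$. Let $R:\mathcal Z\to\mathcal D\subseteq\mathcal X$ be its inverse and put $M:=R^*QR$. Then $QR=B^*M$, and all associated $V$ and $U$ satisfy*

$$\operatorname{sign}\det W_V=\operatorname{sign}\det W^0\cdot\operatorname{sign}\det(MU+I-U). \tag{3.7}$$

*Proof.* Split $\mathcal Y=\ker V\oplus\operatorname{rge}V$. Let $A_0,A_1$ be the corresponding components of $A$, and let $V_1$ be the restriction of $V$ to its range. Block elimination in (3.1) gives

$$\det W_V=\det(\sigma V_1)\,\det\begin{bmatrix}H+\sigma^{-1}A_1^*(V_1^{-1}-I)A_1&A_0^*\\-A_0&0\end{bmatrix}.$$

This vanishes unless $A\mathcal X+\operatorname{rge}V=\mathcal Y$. If that equality holds, $\det W_V$ has the sign of the Gram determinant of

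$$\beta_V(d,d'):=\langle d',Hd\rangle+\sigma^{-1}\langle Ad',(V^\dagger-I)Ad\rangle\quad\text{on }T_V:=A^{-1}(\operatorname{rge}V). \tag{3.8}$$

Here $\dagger$ denotes the pseudoinverse, and a determinant on the zero space equals $1$.

For $(w,\eta)\in\mathcal G_\sigma(V)$ and $w'\in\operatorname{rge}V$ we have $\langle w',\eta\rangle=\sigma^{-1}\langle w',(V^\dagger-I)w\rangle$. For associated operators it follows that

$$\operatorname{rge}V=J^{-1}(\operatorname{rge}U),\qquad \beta_V(d,d')=\langle d',Qd\rangle+\langle Bd',(U^\dagger-I)Bd\rangle.$$

Taking $U=0$ proves the first assertion.

Now let $W^0$ be nonsingular. Then $\mathcal X=T^0\oplus\mathcal D$, so $R$ exists. Since $QRu\perp\ker B$, we have $QRu=B^*\zeta$ for some $\zeta$, and applying $R^*$ gives $\zeta=Mu$.

Finally, $T_V=T^0\oplus R(\operatorname{rge}U)$, and $\beta_V(Ru,d')=0$ for $d'\in T^0$. The Gram determinant of $\beta_V$ is thus the product of those of $Q$ on $T^0$ and of $M+U^\dagger-I$ on $\operatorname{rge}U$. The latter has the sign of $\det(MU+I-U)$, as one sees by splitting $\mathcal Z=\operatorname{rge}U\oplus\ker U$. □

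A nonzero vector in $T^0\cap\mathcal D$ would violate (3.5). Hence, by Lemma 3.4 and (2.5), conditions (3.4) and (3.5) together are equivalent to

$$W^0\text{ is nonsingular}\quad\text{and}\quad\langle u,Mu\rangle>0\quad\forall\,0\ne u\in\mathcal E(C,\mu). \tag{3.9}$$

**PROPOSITION 3.5.** *If $\partial_BF_\sigma(\bar x,\bar\lambda)$ is coherently oriented, then (3.4) and (3.5) hold.*

*Proof.* The element $W^0$ is nonsingular. Lemma 2.3(b) and (3.7) give (2.6). Proposition 2.5 then gives (3.9). □

Next we pass from the second order condition to Clarke's generalized Jacobian.

**PROPOSITION 3.6.** *Assume (3.4) and (3.5). If $\sigma\|J^*MJ-\Upsilon\|\le1$, or if $\mathcal E$ is a subspace, then every element of $\partial F_\sigma(\bar x,\bar\lambda)$ is nonsingular.*

*Proof.* Let $W_V(d,\eta)=0$, where $V=\sum_i\alpha_iV_i$ is a convex combination of elements of $\partial_B\Pi_K(\bar y+\sigma\bar\lambda)$ with all $\alpha_i>0$. Put

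$$h:=Ad+\sigma\eta,\qquad w:=Ad=Vh,\qquad w_i:=V_ih,\qquad u_i:=Jw_i.$$

By Lemma 2.3(b) and (2.3), there are $\zeta_i$ such that

$$\sigma^{-1}(h-w_i)=\Upsilon w_i+J^*\zeta_i,\qquad u_i\in\mathcal E(C,\mu),\qquad\langle u_i,\zeta_i\rangle\ge0. \tag{3.10}$$

Let $u:=\sum_i\alpha_iu_i=Bd$ and $\zeta:=\sum_i\alpha_i\zeta_i$. Averaging (3.10) gives $\eta=\Upsilon w+J^*\zeta$. Hence $Qd+B^*\zeta=0$, and Lemma 3.4 yields

$$d=Ru,\qquad\zeta=-Mu.$$

It suffices to prove $u=0$, since then $d$, $\zeta$, and $\eta$ all vanish.

Put $e_i:=w_i-w$. Subtracting the average from (3.10) gives $J^*(\zeta_i-\zeta)=-(\sigma^{-1}I+\Upsilon)e_i$. Taking inner products with $\alpha_ie_i$ and summing, we obtain

$$\langle u,Mu\rangle+\sum_i\alpha_i\langle e_i,(\sigma^{-1}I+\Upsilon)e_i\rangle=-\sum_i\alpha_i\langle u_i,\zeta_i\rangle\le0. \tag{3.11}$$

If $\mathcal E$ is a subspace, then $e_i\in\mathcal E$ and $u\in\mathcal E(C,\mu)$. In this case (2.5), (3.9), and (3.11) force $u=0$.

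In general, the left side of (3.11) equals

$$\sum_i\alpha_i\langle u_i,Mu_i\rangle+\sum_i\alpha_i\langle e_i,(\sigma^{-1}I+\Upsilon-J^*MJ)e_i\rangle.$$

If $\sigma\|J^*MJ-\Upsilon\|\le1$, the second sum is nonnegative. Then (3.9) forces all $u_i=0$, and again $u=0$. □

For a prescribed step, the subspace assumption cannot be weakened.

**PROPOSITION 3.7.** *Fix $K$, $\bar y$, $\bar\lambda$, and $\sigma$, and suppose that $\mathcal E$ is not a subspace. Then there is a problem (1.1), with $g$ the identity and $f$ quadratic, for which $(\bar y,\bar\lambda)$ is a KKT point satisfying (3.4) and (3.5), while $\partial F_\sigma(\bar y,\bar\lambda)$ contains a singular element.*

*Proof.* Choose a unit vector $e$ that lies in the span of $\mathcal E(C,\mu)$ but not in this closed symmetric cone. For small $\delta>0$, the operator $M_0:=I-(1+\delta)ee^*$ is positive on $\mathcal E(C,\mu)\setminus\{0\}$ and negative at $e$. Let $P$ be the orthogonal projector onto $\ker J$. For $\rho>0$ take

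$$f(y):=-\langle\bar\lambda,y\rangle+\tfrac12\langle y-\bar y,H(y-\bar y)\rangle,\qquad H:=P+\rho J^*M_0J-\Upsilon.$$

Then (3.4) is trivial, and $Q=P+\rho J^*M_0J$ is positive on $\mathcal E\setminus\{0\}$.

By (2.4), $e$ lies in the sum of the ranges of finitely many $U_i\in\partial_B\Pi_C(\mu)$. Let $\bar V$ be the average of the associated $V_i$. Since $\operatorname{rge}\bar V=\sum_i\operatorname{rge}V_i$, there is $h$ with $J\bar V^{1/2}h=e$. For $s\in[0,1]$ put

$$V(s):=(1-s)V^0+s\bar V,\qquad G(s):=I+V(s)^{1/2}(\sigma H-I)V(s)^{1/2}.$$

The operator $G(0)$ is the identity on $\ker V^0$ and is congruent to $\sigma\beta_{V^0}$ on $\operatorname{rge}V^0=\ker J$. Hence it is positive definite. For large $\rho$ we have $\langle h,G(1)h\rangle<0$, so some $G(s)$ is singular. Then $d+V(s)(\sigma H-I)d=0$ for some $d\ne0$, which means that $W_{V(s)}(d,-Hd)=0$. □

We can now state the main theorem.

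**THEOREM 3.8.** *Let $(\bar x,\bar\lambda)$ be any KKT point of (1.1), let $K$ be $C^2$-cone reducible at $g(\bar x)$, and let $\sigma>0$. The following are equivalent:*

(i) *The KKT point $(\bar x,\bar\lambda)$ is strongly regular.*

(ii) *The mapping $F_\sigma$ is a local Lipschitz homeomorphism near $(\bar x,\bar\lambda)$.*

(iii) *Constraint nondegeneracy (3.4) and the reduced second order condition (3.5) hold.*

(iv) *For some $\tau>0$, or equivalently for all sufficiently small $\tau>0$, every element of $\partial F_\tau(\bar x,\bar\lambda)$ is nonsingular.*

(v) *The determinants of the elements of $\partial_BF_\sigma(\bar x,\bar\lambda)$ are all positive or all negative.*

*If $\mathcal E$ is a subspace, these conditions are also equivalent to each of the following:*

(vi) *Every element of $\partial F_\sigma(\bar x,\bar\lambda)$ is nonsingular.*

(vii) *The operators $W^0$ and $W^{\mathcal I}$ are nonsingular, and the quadratic form of $Q$ has the same number of negative eigenvalues on $T^0$ as on $A^{-1}\mathcal E$.*

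*If $\mathcal E$ is not a subspace, then (i) holds and (vi) fails for some problem with the same $K$, $\bar y$, $\bar\lambda$, and $\sigma$.*

*Proof.* Lemma 3.2 gives (i) $\Leftrightarrow$ (ii). Under (ii), the Jacobians of $F_\sigma$ at nearby points of differentiability have uniformly bounded inverses. Their determinants have a common sign, because the local degree of a homeomorphism of a ball is constant. Passing to limits gives (v).

Proposition 3.5 gives (v) $\Rightarrow$ (iii). By Proposition 3.6, (iii) implies (iv) for all small $\tau$. If (iv) holds for some $\tau$, then $F_\tau$ is a local Lipschitz homeomorphism by Clarke's inverse function theorem [5], and Lemma 3.2 gives (i).

Let $\mathcal E$ be a subspace. Then (iii) $\Rightarrow$ (vi) by Proposition 3.6, and (vi) $\Rightarrow$ (iv) is trivial. If $W^0$ is nonsingular, the decomposition $A^{-1}\mathcal E=T^0\oplus R\,\mathcal E(C,\mu)$ is $Q$-orthogonal. The two eigenvalue counts in (vii) therefore agree exactly when $M$ is positive semidefinite on $\mathcal E(C,\mu)$. By (3.7), $W^{\mathcal I}$ is nonsingular exactly when $M$ is nondegenerate there. Thus (vii) is equivalent to (3.9), and hence to (iii).

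The last assertion follows from Proposition 3.7. □

The determinant criterion does not require $H$ to be self-adjoint. To show this, we use two external results on mappings of $\mathbb R^n$.

* **(Q)** Let $n\ge2$. A Lipschitz mapping of a ball whose Jacobian determinant is almost everywhere at least some $\delta>0$ is quasiregular. By Reshetnyak's theorem it is open and has discrete fibers [19]. If it is injective, its inverse is quasiconformal and hence belongs to $W^{1,n}_{\rm loc}$ [24].
* **(MS)** Let $D$ be a closed convex set, let $z_0\in D$, and let $M_1,M_2$ be linear. If $z\mapsto M_1(z-\Pi_D(z))+M_2\Pi_D(z)$ is open and has discrete fibers near $z_0$, then its local degree at $z_0$ is $\pm1$ [15, Theorem 3.4].

**THEOREM 3.9.** *Replace $\nabla f$ in (1.2), (1.3), and (3.2) by any $C^1$ mapping from $\mathcal X$ to $\mathcal X$. Let $(\bar x,\bar\lambda)$ solve the resulting system, let $K$ be $C^2$-cone reducible at $g(\bar x)$, and let $\sigma>0$. Then conditions (i), (ii), and (v) of Theorem 3.8 are equivalent.*

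*Proof.* The proofs of Lemmas 3.2 and 3.4 and of (ii) $\Rightarrow$ (v) do not use the symmetry of $H$. So assume (v). By Lemma 2.3(b) and (3.7), condition (2.6) holds. We claim that the mapping $\Phi$ in (2.7) is a local Lipschitz homeomorphism near $\mu$. If $\dim\mathcal Z\le1$ this is clear, since $\Phi$ is then piecewise linear with positive slopes near $\mu$.

Otherwise, (Q) shows that $\Phi$ is open with discrete fibers near $\mu$. Since $\Phi(z)=M(z-\Pi_{C^\circ}(z))+\Pi_{C^\circ}(z)$ and $\mu\in C^\circ$, its local degree at $\mu$ is $\pm1$ by (MS). Counting preimages as in Proposition 2.5, we find that every generic $v$ near $\mu$ has exactly one preimage in a fixed small ball.

If two distinct points near $\mu$ had the same image, openness would give an open set of values with two preimages. So $\Phi$ is injective near $\mu$. Its inverse is a Sobolev mapping by (Q), and its derivative at a generic $v=\Phi(z)$ is $\Phi'(z)^{-1}$, which is uniformly bounded. The inverse is therefore locally Lipschitz, and the claim follows.

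Now let $(d,\eta)$ satisfy the left side of (3.3). By Lemma 2.3(a), $\eta=\Upsilon Ad+J^*\zeta$ with $(u,\zeta)\in\mathcal P_C(0,\mu)$ and $u=Bd$. Then $Qd+B^*\zeta=0$, so $d=Ru$ and $Mu+\zeta=0$. Along a corresponding secant sequence, the points $z_k=u_k+\mu_k$ satisfy $\Delta z_k/t_k\to u+\zeta$, while $\Phi(z_k')-\Phi(z_k)=o(t_k)$. The claim gives $u+\zeta=0$. Since $\langle u,\zeta\rangle\ge0$, we obtain $u=\zeta=0$. Thus (3.3) holds, and (i) follows. □

**REMARK 3.10.** We record three consequences of Theorem 3.8.

(a) If $H\succeq0$, then (3.8) shows that $\det W_V\ge0$ for all $V$. Condition (v) then says only that all elements of $\partial_BF_\sigma(\bar x,\bar\lambda)$ are nonsingular. The eigenvalue requirement in (vii) is automatic.

(b) If $\bar x$ is a local minimizer, then (iii) is equivalent to (3.4) together with

$$\langle d,Qd\rangle>0\quad\text{for all }d\ne0\text{ with }Ad\in\mathcal E. \tag{3.12}$$

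Indeed, under (3.4) the equation $\Xi(g(x))=0$ defines a feasible manifold with tangent space $T^0$, so $Q\succeq0$ on $T^0$. The $Q$-orthogonal decomposition $\mathcal X=T^0\oplus\mathcal D$ then turns (3.9) into (3.12). The converse is immediate.

(c) Suppose instead that $K$ is a cone whose polar is reducible at $\bar\lambda$. Then $(\bar x,\bar\lambda)$, with multiplier $(0,\bar y)$, is a KKT point for minimizing $-L$ over $\mathcal X\times K^\circ$. Since $\mathcal N_{K^\circ}=\mathcal N_K^{-1}$, condition (3.3) is the same for the two problems. Theorem 3.8 needs no optimality, so it applies to the new problem and characterizes strong regularity of the original one.

**REMARK 3.11.** The common sign in (v) is needed. For minimizing $-x^2/2$ over $x\ge0$, the B-subdifferential at the origin has two nonsingular elements with opposite determinant signs.

Reducibility is needed as well, as it is for the Aubin property in [15]. In polar coordinates on $\mathbb R^2$, let $\chi:=r^2\cos3\theta$. Its gradient is Lipschitz and even, and

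$$\det\nabla^2\chi=-14\cos^23\theta-9\sin^23\theta<0\qquad(r>0).$$

For large $c$, the function $\chi+c\|\cdot\|^2$ is convex. Minimize $t-c\|x\|^2$ over its epigraph. The origin, with multiplier $(0,-1)$, is a KKT point. For the elements of the B-subdifferential there, the forms (3.8) are the Hessians $\nabla^2\chi(e)$ with $\|e\|=1$, so (v) holds. However, the perturbation $a=(\nabla\chi(x),0)$, $b=0$ has solutions over both $x$ and $-x$, so (i) fails.

## 4. Computation of the Extended Critical Cone

By (2.5), condition (3.5) becomes explicit once $\mathcal E(C,\mu)$ is known. We begin with the case that covers the classical cones.

**PROPOSITION 4.1.** *One always has $\operatorname{span}(C\cap\mu^\perp)\subseteq\mathcal E(C,\mu)$. Equality holds if $C^\circ$ is reducible at $\mu$, and then $\mathcal E$ is the affine hull of the critical cone $\mathcal T_K(\bar y)\cap\bar\lambda^\perp$.*

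*Proof.* For $r,r'\in C\cap\mu^\perp$, the pairs $(t_kr,\mu)$ and $(t_kr',\mu)$ show that $r'-r\in\mathcal E(C,\mu)$.

Conversely, let $u\in\mathcal E(C,\mu)$. By (2.4) and $\Pi_C+\Pi_{C^\circ}=I$, we have $(0,u)\in\mathcal G_1(V)$ for some $V\in\partial_B\Pi_{C^\circ}(\mu)$. Let $\widehat J$ be the derivative of a reduction of $C^\circ$ at $\mu$. Lemma 2.3(b), applied to $C^\circ$ at $(\mu,0)$, gives

$$u\in\operatorname{rge}\widehat J^*=\operatorname{span}\mathcal N_{C^\circ}(\mu)=\operatorname{span}(C\cap\mu^\perp).$$

The last assertion holds because $J$ is onto and the critical cone equals $J^{-1}(C\cap\mu^\perp)$. □

This applies to products of polyhedral, second order, and semidefinite cones. For them, all seven conditions of Theorem 3.8 are equivalent at every KKT point.

To recover the theorem of Chan and Sun, take a linear $f$, $g(X)=(\mathcal AX-b,X)$, $K=\{0\}\times\mathcal S^n_+$, and $\sigma=1$. Then $H=0$, and $F_1$, $W^0$, and $W^{\mathcal I}$ agree up to signs with the objects in [3]. Condition (3.4) is primal nondegeneracy. If $\overline X$ is the solution and $\overline S$ the dual slack, reduction by the Schur complement gives $\langle d,Qd\rangle=2\langle\overline S,d\overline X^\dagger d\rangle$. Under (3.4), condition (3.12) is therefore dual nondegeneracy, by [3, Proposition 3.8]. Thus Theorem 3.8 and Remark 3.10 contain [3, Theorem 3.11].

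When $C^\circ$ is not reducible, we reduce $C$ itself repeatedly. The following lemma allows this.

**LEMMA 4.2.** *If $D$ is reducible at all of its points near $y$, then the cone $C$ of any reduction at $y$ is reducible at each of its points.*

*Proof.* By scaling, it suffices to consider small $r\in C$. With $\Theta$ as in Lemma 2.3, let $\Xi_1$ reduce $D$ at $\Theta^{-1}(r,0)$. Then $\Psi:=\Xi_1\circ\Theta^{-1}$ reduces $C\times\ker J$ at $(r,0)$. The kernel of $\Psi'(r,0)$ is the lineality space of the tangent cone, so it contains $\{0\}\times\ker J$. Hence $\Psi(\cdot,0)$ has a surjective derivative at $r$ and reduces $C$ there. □

**THEOREM 4.3.** *Let $K$ be $C^2$-cone reducible at all of its points near $\bar y$. For each $0\ne r\in C\cap\mu^\perp$, choose a reduction $(\Xi_r,C_r)$ of $C$ at $r$ and write $\mu=\Xi_r'(r)^*\mu_r$. Then*

$$\mathcal E(C,\mu)=\{0\}\cup\bigcup_{0\ne r\in C\cap\mu^\perp}\Big\{u:\ \Xi_r'(r)u\in\mathcal E(C_r,\mu_r),\ \ \langle\mu_r,\Xi_r''(r)(u,u)\rangle=0\Big\}. \tag{4.1}$$

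*The same formula applies to each $(C_r,\mu_r)$, and the recursion has depth at most $\dim\mathcal Z$.*

*Proof.* By Lemma 4.2, the reductions exist and every $C_r$ is again reducible everywhere. Since $r\in\operatorname{lin}\mathcal T_C(r)=\ker\Xi_r'(r)$, the ambient dimension drops at each level. By (2.5), the set indexed by $r$ in (4.1) equals $\{u:\kappa_C(r,\mu;u)=0\}$.

Suppose that $\kappa_C(r,\mu;u)=0$, and take a corresponding secant sequence with quotients $\varepsilon_k\to0$. Multiply $u_k$, $u_k'$, and $t_k$ by positive numbers $s_k\to0$ with $\varepsilon_k/s_k\to0$. The result is a secant sequence at $(0,\mu)$ which shows that $u\in\mathcal E(C,\mu)$.

Conversely, let $0\ne u\in\mathcal E(C,\mu)$. Take a secant sequence at $(0,\mu)$ with $\Delta u_k/t_k\to u$ and bounded quotients, and put $s_k:=\max\{\|u_k\|,\|u_k'\|\}$. Along a subsequence, $u_k/s_k\to r$ and $u_k'/s_k\to r'$. By complementarity both limits lie in $C\cap\mu^\perp$, and at least one of them is a unit vector.

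If $r\ne r'$, then $u$ is a multiple of $r'-r$. The midpoint $r'':=(r+r')/2$ is nonzero because $C$ is pointed. For small $t$, the point $r''+tu$ lies in $C\cap\mu^\perp$. Secants with the constant multiplier $\mu$ therefore give $\kappa_C(r'',\mu;u)=0$.

If $r=r'$, then $t_k/s_k\to0$ because $u\ne0$. Dividing $u_k$, $u_k'$, and $t_k$ by $s_k$ gives a secant sequence at $(r,\mu)$. Its quotients are the old ones multiplied by $s_k\to0$. Hence $\kappa_C(r,\mu;u)=0$. □

By homogeneity, one point from each ray suffices in (4.1). There may be infinitely many rays, so the formula need not be a finite algorithm. In the next two examples it can be evaluated by hand.

**EXAMPLE 4.4.** Let $2<p<\infty$ and $C=\{(t,x):t\ge\|x\|_p\}$. At nonzero boundary points, $C$ reduces to $\mathbb R_+$ by $t-\|x\|_p$, and Proposition 4.1 applies. At the apex, $\mathcal E(C,\mu)$ is the whole space if $\mu=0$, and it is $\{0\}$ if $\mu\in\operatorname{int}C^\circ$.

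In the remaining case, $C\cap\mu^\perp$ is the ray through some $r=(1,x)$ with $\|x\|_p=1$. Here $\mu_r<0$, so $\mathcal E(\mathbb R_+,\mu_r)=\{0\}$. The second derivative of the norm at $x$ along $\xi$ is

$$(p-1)\Big[\sum_i|x_i|^{p-2}\xi_i^2-\Big(\sum_i|x_i|^{p-2}x_i\xi_i\Big)^2\Big].$$

By the Cauchy-Schwarz inequality, it vanishes exactly when $\xi$ is proportional to $x$ on the support of $x$. Formula (4.1) gives

$$\mathcal E(C,\mu)=\mathbb Rr+\operatorname{span}\{(0,e_i):x_i=0\},$$

where the $e_i$ are the coordinate vectors. By (2.4) and (2.5), extended critical cones respect Cartesian products. Hence all seven conditions of Theorem 3.8 are equivalent for products of such cones.

The additional directions matter. Minimize $t-x_1+t^2/2$ over $t\ge\|(x_1,x_2)\|_4$. The solution $0$ is constraint nondegenerate, and $Q=\operatorname{diag}(1,0,0)$ is positive definite on $\mathbb R(1,1,0)$, the affine hull of the critical cone. However, $(0,0,1)\in\mathcal E$, so the KKT point is not strongly regular.

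**EXAMPLE 4.5.** The extended critical cone can be nonconvex even for a semialgebraic cone that is reducible everywhere. For $|x|\le1$ and $w\in\mathbb R^3$, put $\omega:=w_1+w_2+w_3$ and

$$\psi(x,w):=\frac{160\,\omega^2}{2-x^2}+(x-1)^4w_1^2+(x+1)^4w_2^2.$$

Consider second derivatives along $(\xi,\delta)$. That of the first term is at least $320\,\omega^2\xi^2/(2-x^2)^2\ge80\,\omega^2\xi^2$. With $a=x\mp1$, that of $a^4w_i^2$ is

$$2(a^2\delta_i+4aw_i\xi)^2-20a^2w_i^2\xi^2\ge-80w_i^2\xi^2.$$

Since $\omega^2\ge w_1^2+w_2^2$ for $w\ge0$, the function $\psi$ is convex on $[-1,1]\times\mathbb R^3_+$. Thus

$$D:=\{(x,w,t):-1\le x\le1,\ w\ge0,\ \psi(x,w)\le t\le1\}$$

is compact and convex. The active constraint gradients are linearly independent at every point of $D$. When $\psi=t=1$, this follows from $\langle\nabla_w\psi,w\rangle=2$, and otherwise it is evident. Hence the pointed closed convex cone $C:=\mathbb R_+(\{1\}\times D)$, with coordinates $(s,x,w,t)$, is reducible everywhere.

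Let $\mu$ be the negative of the last coordinate vector. The rays of $C\cap\mu^\perp$ pass through the points $r=(1,x_0,0,0)$ with $|x_0|\le1$. At $r$, the active constraints reduce $C$ to an orthant, and only the constraint $t\ge\psi(x/s,w)/s$ has a nonzero multiplier. By Proposition 4.1, the set indexed by $r$ in (4.1) is $\{(s,x,w,t):t=0,\ \psi(x_0,w)=0\}$. Taking the union over $x_0$ gives

$$\mathcal E(C,\mu)=\{(s,x,w,t):t=0,\ w_1+w_2+w_3=0,\ w_1w_2=0\}.$$

This is a union of two subspaces, contributed by the two boundary rays $x_0=\pm1$. So the union in (4.1) cannot be restricted to the relative interior of $C\cap\mu^\perp$, and the last case of Theorem 3.8 does occur.

## 5. Conclusions

We have characterized strong regularity at every KKT point at which the constraint set is $C^2$-cone reducible. The nonsingularity of the B-subdifferential in the theorem of Chan and Sun becomes coherent orientation. Their dual nondegeneracy becomes a second order condition on the extended critical cone, which is given by a limit-free recursion when the set is reducible nearby. Their condition on Clarke's Jacobian, for a prescribed step, remains necessary in all problems exactly when this cone is a subspace. For nonsymmetric variational conditions we have obtained the determinant criterion, but no explicit counterpart of (3.5). Finding one is a natural next problem.
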